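\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\dist}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the Bellini--Guerrini--Sala bound\\ on the size of codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Litsyn--Laihonen bound estimates $A_q(n,d)$ in terms of $A_q(n-t,d-2r)$. Bellini, Guerrini and Sala added a correction term to it, assuming that some optimal code is systematic-embedding and has at least $q^t$ words. We give a short proof of their bound for all $2r<d$, which is the whole range where its formula is defined. We add a fixed set of error vectors to every word and sort the sums by their first $t$ components. No systematic structure is used, so the bound holds for every code with at least $q^t$ words. This condition on the size cannot be omitted.
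\end{abstract}

\section{Introduction}

An upper bound on the size of a code may apply to all codes, or only to those with some structure, such as linear or systematic codes. In the second case it is natural to ask what the structure contributes. We look at a bound which becomes easier to prove once the structure is ignored.

Laihonen and Litsyn \cite{LL98} bounded the size of an arbitrary code of length $n$ and distance $d$ by means of codes of length $n-t$ and distance $d-2r$. The underlying shortening construction goes back to Zinoviev and Litsyn \cite{ZL84}. Bellini, Guerrini and Sala \cite{BGS} obtained a version with a correction term, called \textbf{Bound $\A$}, for codes that contain a large systematic subcode. For the uncorrected bound, Kaipa \cite[Section III-C]{Kai17} gives a quick proof from the Bassalygo--Elias lemma. For Bound $\A$, the only earlier proof we know is that of \cite{BGS}. It finds a good shortening by averaging, normalizes it with the help of the systematic subcode, and then applies a separate theorem on codes without words of small weight.

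Here we prove Bound $\A$ by a single pigeonhole count. The proof works for all $2r<d$ and for every code with at least $q^t$ words.

The ingredients are classical. Counting sums of a word and an error vector is the method of the Hamming bound \cite{Ham50} and of Delsarte's code--anticode bound \cite{Del73}. Sorting by the first $t$ components is a form of the averaging in \cite{LL98,BGS}. The correction term comes from Gilbert's covering argument \cite{Gil52}, as it does in \cite{BGS}. Our contribution is the choice of the error set, which produces the main term and the correction in the same count.

The count is in Section \ref{secCount}, and Bound $\A$ is read off from it in Section \ref{secA}. In Section \ref{secRem} we compare the two proofs and test the hypotheses. None of the cited results is used in our proofs.

\section{Preliminaries}

Let $\FF=\FF_q$ be the field with $q$ elements. All parameters $n,m,d,k,l,r,t$ are non-negative integers, and $d\ge1$. We write $\dist(x,y)$ for the Hamming distance and $\w(x)=\dist(x,0)$ for the weight. The space $\FF^0$ consists of the zero vector alone.

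\begin{definition}
An \textbf{$(n,d)$-code} is a non-empty subset of $\FF^n$ whose elements, called \textbf{words}, are at pairwise distance at least $d$. The largest size of an $(n,d)$-code is $A_q(n,d)$.
\end{definition}

For $d\le n$, asking for minimum distance exactly $d$ gives the same number $A_q(n,d)$. Indeed, a larger minimum distance can be lowered by one, without losing a word, by moving one word of a closest pair one step towards the other.

\begin{definition}
The \textbf{ball} $B(l,m)$ is the set $\{x\in\FF^m \mid \w(x)\le l\}$.
\end{definition}

A ball of radius $l$ in $\FF^m$, whatever its centre, has $|B(l,m)|=\sum_{j=0}^{l}\binom mj(q-1)^j$ elements.

A code is \textbf{systematic} of dimension $k$ if projection on the first $k$ components maps it bijectively onto $\FF^k$. Following \cite{BGS}, a code $C$ is \textbf{systematic-embedding} if it has a systematic subcode of dimension $\lfloor\log_q|C|\rfloor$. These two notions are needed only to state the results of \cite{BGS}.

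Given $t\le n$, we write a vector of $\FF^n$ as $(u,v)$, with \textbf{prefix} $u\in\FF^t$ and \textbf{suffix} $v\in\FF^{n-t}$.

\section{A first inequality for arbitrary codes}\label{secCount}

The following count holds with no condition on the size or the structure of the code.

\begin{theorem}\label{thmCount}
Let $C$ be an $(n,d)$-code, let $t\le n$ and $2r<d$, and put
\[
 \gamma=\frac{|B(r,n-t)|}{|B(d-2r-1,n-t)|}.
\]
Then
\begin{equation}\label{eqCount}
 |C|\,\bigl(|B(r,t)|+\lceil\gamma\rceil-1\bigr)\;\le\; q^t\,A_q(n-t,d-2r).
\end{equation}
\end{theorem}

\begin{proof}
Let $G$ be maximal under inclusion among the $(n-t,d-2r)$-codes contained in $B(r,n-t)$. By maximality, the balls of radius $d-2r-1$ around its words cover $B(r,n-t)$, so $|G|\ge\lceil\gamma\rceil$. The set
\[
 E=\{(u,0)\mid u\in B(r,t),\ u\ne0\}\;\cup\;\{(0,g)\mid g\in G\}
\]
consists of $|B(r,t)|+|G|-1$ vectors of weight at most $r$.

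Take two different pairs $(c,e),(c',e')\in C\times E$ whose sums $c+e$ and $c'+e'$ have the same prefix.
\begin{itemize}
\item If $c\ne c'$, then $\dist(c+e,c'+e')\ge \dist(c,c')-\w(e)-\w(e')\ge d-2r$.
\item If $c=c'$, then $e$ and $e'$ are different and have the same prefix. So both lie in $\{0\}\times G$, and $\dist(c+e,c'+e')=\dist(e,e')\ge d-2r$.
\end{itemize}
In both cases the suffixes of the two sums are at distance at least $d-2r>0$. Hence each of the $q^t$ prefixes arises from at most $A_q(n-t,d-2r)$ pairs, and $|C|\,|E|\le q^tA_q(n-t,d-2r)$.
\end{proof}

\section{The Bellini--Guerrini--Sala bound}\label{secA}

Omitting the non-negative term $\lceil\gamma\rceil-1$ from (\ref{eqCount}) gives the Litsyn--Laihonen bound \cite[Theorem 1]{LL98}: for $t\le n$ and $2r<d$,
\begin{equation}\label{eqLL}
 A_q(n,d)\le\frac{q^t}{|B(r,t)|}\,A_q(n-t,d-2r).
\end{equation}
Moving that term to the other side instead gives Bound $\A$.

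\begin{theorem}[Bound $\A$]\label{thmA}
Let $2r<d$ and let $C$ be an $(n,d)$-code with $|C|\ge q^t$. Then
\begin{equation}\label{eqA}
 |C|\le\frac{q^t}{|B(r,t)|}\left(A_q(n-t,d-2r)-\frac{|B(r,n-t)|}{|B(d-2r-1,n-t)|}+1\right).
\end{equation}
In particular, the right-hand side is an upper bound on $A_q(n,d)$ whenever $t\le\lfloor\log_qA_q(n,d)\rfloor$.
\end{theorem}

\begin{proof}
From $|C|\ge q^t$ we get $t\le n$ and, since $\lceil\gamma\rceil\ge1$,
\[
 |C|(\lceil\gamma\rceil-1)\ge q^t(\lceil\gamma\rceil-1)\ge q^t(\gamma-1).
\]
So (\ref{eqCount}) gives $|C|\,|B(r,t)|\le q^t\bigl(A_q(n-t,d-2r)-\gamma+1\bigr)$, which is (\ref{eqA}). For the last assertion, take $C$ of size $A_q(n,d)$.
\end{proof}

Theorem 4.2 of \cite{BGS} is the last assertion, under the further hypotheses that some code of size $A_q(n,d)$ is systematic-embedding, that $r\le t\le n-d$ and that $d-2r\le n-t$. The range of $r$ is written there as $r\le d/2$. At $2r=d$, however, the denominator $|B(d-2r-1,n-t)|$ is zero and the formula is undefined. Thus Theorem \ref{thmA} covers every case in which the original statement has a meaning.

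\subsection{Systematic case}

The systematic form of the bound \cite[Corollary 4.3]{BGS} also depends only on the number of words.

\begin{corollary}[Bound $\B$]
Suppose that there is an $(n,d)$-code with $q^k$ words, for instance a systematic or linear one of dimension $k$. If $2r<d$, then
\[
 |B(r,k)|\le A_q(n-k,d-2r)-\frac{|B(r,n-k)|}{|B(d-2r-1,n-k)|}+1 .
\]
\end{corollary}

\begin{proof}
Put $t=k$ and $|C|=q^k$ in (\ref{eqA}).
\end{proof}

\section{Comparisons and concluding remarks}\label{secRem}

\paragraph{The two proofs.}
In \cite{BGS} a prefix $z$ is chosen first, by averaging, and the correction is gained afterwards around one word with prefix $z$. Averaging does not guarantee that such a word exists, so the systematic subcode is needed to supply it. The code is then translated to make that word zero, and the weights of the other shortened words are bounded from below. Finally the shortened code is replaced by a largest code with the same constraints, whose size is estimated by \cite[Theorem 3.1]{BGS}. The proof of that theorem uses two more extremal codes, one contained in the other.

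In Section \ref{secCount} the set $G$ is attached to every word before any prefix is considered. As a result, the systematic subcode, the normalization, the weight estimate and the auxiliary theorem are all unnecessary. What remains of them is the covering argument for $G$, which does not involve $C$.

\paragraph{The three bounds.}
Inequality (\ref{eqCount}) always implies (\ref{eqLL}), and it implies (\ref{eqA}) when $|C|\ge q^t$. It can be strictly stronger than both for the same $t$ and $r$. For $d=3$ and $r=1$ we have $\gamma=1+(q-1)(n-t)$, so for every $t$ it becomes the Hamming bound
\[
 |C|\,\bigl(1+(q-1)n\bigr)\le q^n .
\]
Table \ref{tab} compares the three formulas for $A_2(15,3)=2048$, a value attained by the Hamming code.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
\hline
$t$ & 4 & 8 & 10 & 11 & 12\\
\hline
Litsyn--Laihonen (\ref{eqLL}) & 6553 & 3640 & 2978 & 2730 & 2520\\
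Bound $\A$ (\ref{eqA}) & 6518 & 3441 & 2513 & 2048 & (1575)\\
Theorem \ref{thmCount} & 2048 & 2048 & 2048 & 2048 & 2048\\
\hline
\end{tabular}
\caption{Integer parts of the three formulas for $q=2$, $n=15$, $d=3$, $r=1$. The entry in parentheses is outside the range of Theorem \ref{thmA}.}
\label{tab}
\end{table}

\paragraph{The remaining hypotheses.}
The last column of the table shows that $|C|\ge q^t$ cannot be omitted from Theorem \ref{thmA}, even for an optimal linear code with $r\le t\le n-d$. For $t=12$ the right-hand side of (\ref{eqA}) is $\frac{2^{12}}{13}(8-4+1)<2048$.

Nor can the case $2r=d$ be included by deleting the undefined fraction and reading $A_q(m,0)$ as $q^m$. For the binary even-weight code of length $4$, with $d=t=2$ and $r=1$, this would give $8\le\frac43(4+1)$, which is false.

\end{document}
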